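\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ki}{K_i}
\newcommand{\kp}{K_p}
\newcommand{\eps}{\varepsilon}
\newcommand{\xstar}{x^{\star}}
\newcommand{\lstar}{\lambda^{\star}}
\newcommand{\lstart}{\lambda^{\star\top}}

\title{\LARGE \bf On the speed-up achievable by PI control in strongly convex optimization with affine inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the proportional-integral (PI) dynamics of Cerone, Fosson, Pirrera and Regruto can improve on primal-dual gradient dynamics (PDGD) when both have optimally tuned constant gains. We fix the constraint matrix and take the worst case over smooth, strongly convex objectives, right-hand sides and bounded initial data. The cost of accuracy $\eps$ is the settling time of an averaged output times the stiffness of the dynamics. Suppose that the rows of the matrix are positively dependent, as they are for every bounded polytope. Then the optimal cost of PDGD has order $1/\eps$, and no positive proportional gain improves this order. A negative gain attains $O(\eps^{-1/2}\log^{3/2}(1/\eps))$. This is optimal within one logarithmic factor among all tunings whose proportional gain and penalty parameter have a nonnegative sum. For every other matrix, PI and PDGD have the same optimal order. The constants depend on the matrix and on the condition number of the objective.
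\end{abstract}

\section{Introduction}\label{sec:IN}
Primal-dual gradient dynamics (PDGD), which goes back to \cite{arr58}, can be read as a feedback loop in which the Lagrange multipliers integrate the constraint violation. For smooth, strongly convex objectives and affine inequality constraints of full row rank, its augmented version is globally exponentially stable \cite{qu19}. Without the rank condition, the rate may depend on the initial point and on the slack of the inactive constraints \cite{tan20}.

Several recent works replace the integrator by a richer controller; see, e.g., \cite{cmo24,ram25,cen26,liu26}. For inequality constraints, Cerone, Fosson, Pirrera and Regruto \cite{cer24} propose a proportional-integral (PI) law whose proportional term, with gain $\kp$, acts also on the satisfied constraints. They prove exponential convergence for constraint matrices of full row rank and suitable $\kp>0$. They also report that PI needs fewer integration steps than PDGD, in simulations that use $\kp<0$.

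It is not evident that this advantage survives when PDGD is tuned as well. For equality constraints, a proportional gain only changes the penalty parameter $\rho$ of the augmented Lagrangian \cite{ram25,cen26}. For inequality constraints, the PI law of \cite{cen26} is again augmented PDGD, and the law studied in \cite{ram25} is equivalent to an augmented Lagrangian method as far as local stability is concerned. We are not aware of any result in which such a PI law outperforms all tunings of PDGD by an unbounded factor, or of a limit on that factor.

This paper provides both for the dynamics of \cite{cer24}. We fix the constraint matrix $C$ and the condition number of the objective. We measure the worst-case cost of accuracy $\eps$ by the settling time of an averaged output times the stiffness of the dynamics, and we minimize it over constant gains with $\kp\geq-\rho$. Section \ref{sec:PS} gives the definitions. With $\ell=\log(1/\eps)$, the orders in $\eps$ are as follows.
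\begin{center}
\small
\begin{tabular}{l|c|c}
rows of $C$ & PDGD, or PI with $\kp\geq0$ & PI with $\kp\geq-\rho$\\ \hline
independent & $\ell$ & $\ell$\\
dependent, not positively & $\sqrt{\ell/\eps}$ & $\sqrt{\ell/\eps}$\\
positively dependent & $1/\eps$ & from $\sqrt{\ell/\eps}$ to $\ell\sqrt{\ell/\eps}$
\end{tabular}
\end{center}
The last line is the main contribution. It covers all bounded polytopes and all problems with a two-sided constraint. There, the proportional term gives a quadratic speed-up, up to logarithms, and it cannot give more. The speed-up requires $\kp<0$ and a rank-deficient $C$, both of which lie outside the convergence theorem of \cite{cer24}. A polynomial speed-up remains without averaging: the state itself comes within $\eps$ of the solution at cost $O(\ell^{5/3}\eps^{-2/3})$, while $\kp\geq0$ still requires $\Omega(1/\eps)$.

Section \ref{sec:PS} defines the cost and reviews the closest results. Section \ref{sec:PA} rewrites PI as an anti-windup scheme and introduces the fast tuning. Section \ref{sec:CA} proves the lower and upper bounds and ends with a scalar example. Section \ref{sec:CON} lists what remains open.

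\section{Problem statement and related work}\label{sec:PS}
Fix $L\geq1$ and a matrix $C\in\R^{m,n}$ with nonzero rows $C_1,\dots,C_m$. We consider
\begin{equation}\label{opt}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad h(x)=Cx-d\leq0,
\end{equation}
where $f$ is $1$-strongly convex and $\nabla f$ is $L$-Lipschitz. The PI dynamics of \cite{cer24} is
\begin{equation}\label{PI}
\begin{split}
\dot x&=-\nabla f(x)-C^\top[\lambda+\rho h(x)]_+\\
\dot\lambda&=\frac{\ki}{\rho}\big([\lambda+\rho h(x)]_+-\lambda\big)+\kp C\dot x,
\end{split}
\end{equation}
where $[\cdot]_+$ is the componentwise positive part. For $\kp=0$, this is the PDGD of \cite{qu19}. A \emph{tuning} is a triple $(\kp,\ki,\rho)$ with $\ki,\rho>0$ and $\kp\geq-\rho$. We write
\begin{equation}
k:=\rho+\kp\geq0,\qquad a:=\ki/\rho .
\end{equation}
As shown in Section \ref{sec:PA}, $k$ is the net proportional gain of the loop.

The integrator state of the controller is $\lambda-\kp h(x)$. We denote its initial value by $\lambda_0$, so that
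\begin{equation}\label{init}
x(0)=x_0,\qquad \lambda(0)=\lambda_0+\kp h(x_0).
\end{equation}
An \emph{instance} is a tuple $(f,d,x_0,\lambda_0)$ with $\lambda_0\geq0$ for which \eqref{opt} has a Karush-Kuhn-Tucker (KKT) pair $(\xstar,\lstar)$ such that
\begin{equation}
\|x_0-\xstar\|\leq1,\qquad\|\lambda_0\|\leq1,\qquad\|\lstar\|\leq1 .
\end{equation}
Norms are Euclidean, and $\lstar$ need not be unique. The error of a point is
\begin{equation}
E(x):=\max\big\{|f(x)-f(\xstar)|,\ \|[h(x)]_+\|\big\}.
\end{equation}
The output at time $t$ is an average over the second half of the trajectory:
\begin{equation}\label{avg}
\bar x(t):=\frac1\Phi\int_{t/2}^t\phi(\tau)x(\tau)\,d\tau,\quad \phi(\tau):=\min\{1,e^{\tau-3t/4}\},\quad\Phi:=\int_{t/2}^t\phi .
\end{equation}
The \emph{settling time} $T\in[0,\infty]$ of a tuning is the least number such that $E(\bar x(t))\leq\eps$ for all $t>T$ and all instances.

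Time alone does not measure effort, because any flow can be run faster. As in \cite{mue20}, we normalize by the speed of the dynamics. The \emph{stiffness} of a tuning is
\begin{equation}
\Lambda:=\max\{1,\,k,\,a,\,\sqrt{\ki}\},
\end{equation}
and its \emph{cost} is $\Lambda T$. To motivate this choice, let $f=\frac12\|x\|^2$. The mode with no active constraint has eigenvalues $-1$ and $-a$. When only constraint $j$ is active, the eigenvalues include the roots of $\omega^2+(1+k\|C_j\|^2)\omega+\ki\|C_j\|^2$. Hence, a given explicit Runge-Kutta method, with a constant step that is stable in all modes, needs $\Omega(\Lambda T)$ steps to reach time $T$. Conversely, for every $f$ in the class, the vector field is $O(\Lambda)$-Lipschitz in the coordinates $(x,s/\Lambda)$ of Section \ref{sec:PA}. Thus, $\Lambda T$ is a continuous-time counterpart of the step counts in \cite{cer24}. We do not analyze a specific discretization.

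We denote by $N(\eps)$, $N_+(\eps)$ and $N_0(\eps)$ the infimum of the cost over all tunings, over those with $\kp\geq0$, and over those with $\kp=0$, respectively. The gains may depend on $C$, $L$ and $\eps$. Clearly, $N\leq N_+\leq N_0$.

The order $\eps^{-1/2}$ is known from accelerated primal-dual methods with varying step sizes \cite{cha11}. The corresponding oracle lower bound \cite{ouy21} uses matrices that grow with the number of iterations, so it does not apply to a fixed $C$. Our bounds concern \eqref{PI} with constant gains. The closest examples are \cite[Sec.~5]{tan20}, where large initial multipliers drift at constant speed along $\ker C^\top$, and the slow regions of nearly degenerate conic programs in \cite{kan26}. Proposition \ref{prop:drift} below uses the same drift, which high gains can shorten. The new point in Proposition \ref{prop:windup} is that high gains create large multipliers from a zero initial integrator state, unless $\kp$ is close to $-\rho$.

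Throughout, $c,c_0,c_1,\dots$ and the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and depend only on $C$ and $L$. We assume that $\eps$ is below a threshold depending on $C$ and $L$, and we set $\ell:=\log(1/\eps)$.

\section{Proposed approach}\label{sec:PA}
Let $s:=\lambda+\rho h(x)$, $u:=[s]_+$ and $w:=[-s]_+$, so that $s=u-w$ and $u^\top w=0$. Then \eqref{PI} and \eqref{init} become
\begin{equation}\label{AW}
\begin{split}
\dot x&=-\nabla f(x)-C^\top u\\
\dot s&=\ki h(x)+kC\dot x+aw,\qquad s(0)=\lambda_0+kh(x_0).
\end{split}
\end{equation}
This is a PI controller with gains $k$ and $\ki$, a saturated output $u$, and back-calculation anti-windup \cite{ast06} with gain $a$. PDGD is the case $a=\ki/k$. The only freedom that $\kp$ adds is therefore to choose $a$ independently of $k$ and $\ki$.

For $\Lambda\geq1$, we use two tunings of stiffness $\Lambda$:
\begin{align}
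\ki&=\Lambda^2,&\rho&=\Lambda,&\kp&=0&&(k=\Lambda,\ a=\Lambda),\label{tunPD}\\
\ki&=\Lambda^2,&\rho&=\Lambda^2,&\kp&=\Lambda-\Lambda^2&&(k=\Lambda,\ a=1).\label{tunPI}
\end{align}
In the form \eqref{AW}, they have the same initial state and differ only in $a$. The next two lemmas hold for every tuning.

\begin{lemma}\label{lem:rep}
Let $r(t):=ke^{-at}+\rho(1-e^{-at})$, let $\dot{\bar u}=a(u-\bar u)$ with $\bar u(0)=\lambda_0$, and let
\[
r(t)\hat x(t):=kx(t)+(\rho-k)\int_0^tae^{-a(t-\tau)}x(\tau)\,d\tau,\qquad\hat x(0):=x_0 .
\]
Then $\bar u\geq0$ and
\begin{equation}\label{rep}
s=\bar u+r\,h(\hat x),\qquad r\dot{\hat x}=k\dot x+\ki(x-\hat x).
\end{equation}
\end{lemma}
\begin{proof}
The operator $\frac{d}{dt}+a$ maps $r$ to $\ki$ and $r\hat x$ to $k\dot x+\ki x$, which gives the second identity. It also follows that it maps both $s$ and $\bar u+rh(\hat x)$ to $au+kC\dot x+\ki h(x)$. These two functions agree at $t=0$. Finally, $\bar u$ is an average of $\lambda_0$ and of past values of $u$.
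\end{proof}

If $\kp\leq0$, then $\hat x$ is a convex combination of $x$ and its running average. A negative $\kp$ thus evaluates the penalty at the kind of point used in Nesterov's accelerated method \cite{nes05}.

The second lemma provides a Lyapunov function of Lur'e type. Let $B(x):=f(x)-f(0)-\nabla f(0)^\top x$ and, for $v\in\R^m$,
\begin{align}
V_v&:=\frac{\ki}2\|x\|^2+kB(x)+\frac12\|u-v\|^2+v^\top w,\\
D_v&:=\ki\|x\|^2+k\|\dot x\|^2+a\,v^\top w .
\end{align}
We notice that
\begin{equation}\label{square}
\frac12\|u-v\|^2+v^\top w=\frac12\|s-v\|^2-\frac12\|w\|^2 .
\end{equation}

\begin{lemma}\label{lem:energy}
Let $v\geq0$ be a fixed vector with $\nabla f(0)+C^\top v=0$. Along \eqref{AW},
\begin{equation}\label{energy}
\dot V_v\leq-D_v-\ki(u-v)^\top d .
\end{equation}
If $1\leq k\leq\ki$ and $a\geq1$, then also
\begin{equation}\label{compare}
V_v\lesssim D_v+\|u-v\|^2,\qquad\|C^\top(u-v)\|^2\lesssim D_v/k .
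\end{equation}
\end{lemma}
\begin{proof}
The gradient of \eqref{square} in $s$ is $u-v$, and $C^\top(u-v)=-\dot x-\nabla B(x)$. Hence, the time derivative of \eqref{square} is
\[
-(\dot x+\nabla B(x))^\top(\ki x+k\dot x)-\ki(u-v)^\top d-a\,v^\top w .
\]
We add $\ki x^\top\dot x+k\nabla B(x)^\top\dot x$ and use $x^\top\nabla B(x)\geq\|x\|^2$ to obtain \eqref{energy}. The bounds \eqref{compare} follow from $B(x)\leq\frac L2\|x\|^2$ and $\|\nabla B(x)\|\leq L\|x\|$.
\end{proof}

\section{Convergence analysis}\label{sec:CA}
The rows of $C$ are \emph{positively dependent} if $C^\top z=0$ for some nonzero $z\geq0$. By Gordan's theorem, this holds if and only if no vector $\xi$ satisfies $C\xi<0$. In particular, it holds whenever $\{x:Cx\leq d\}$ is nonempty and bounded for some $d$.

\begin{theorem}[Optimal cost]\label{theo:main}
The following estimates hold.
\begin{itemize}
\item[(a)] If the rows of $C$ are linearly independent, then $N\asymp N_+\asymp N_0\asymp\ell$.
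\item[(b)] If they are linearly dependent but not positively dependent, then $N\asymp N_+\asymp N_0\asymp\sqrt{\ell/\eps}$.
\item[(c)] If they are positively dependent, then
\[
N_+\asymp N_0\asymp\frac1\eps,\qquad\sqrt{\frac\ell\eps}\lesssim N\lesssim\ell\sqrt{\frac\ell\eps}.
\]
\end{itemize}
The lower bounds use only quadratic objectives with identity Hessian. They remain valid if $\bar x(t)$ is replaced by any point in the convex hull of $\{x(\tau):t/2\leq\tau\leq t\}$, such as $x(t)$.
\end{theorem}

The lower bounds follow from Propositions \ref{prop:drift} and \ref{prop:windup}, and the upper bounds from Propositions \ref{prop:PD} and \ref{prop:PI}.

\subsection{Lower bounds}
In this subsection, the output at time $t$ is any point in the convex hull of $\{x(\tau):t/2\leq\tau\leq t\}$.

On a bounded time interval, we can \emph{switch off} any set of constraints. Solve \eqref{AW} without them. For each omitted $j$, set $\lambda_{0,j}=0$ and take $d_j$ so large that $h_j$ is negative at $\xstar$ and along $x$ and $\hat x$. By the proof of Lemma \ref{lem:rep}, $s_j=rh_j(\hat x)\leq0$ solves the omitted equation with $u_j=0$. Therefore, the trajectory and the errors are unchanged.

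When the rows are dependent, we use the following problem. Let $S$ index a minimal dependent set of rows. The vectors of $\ker C^\top$ supported in $S$ are the multiples of a unit vector $z$ with support $S$, and we may assume $z_i>0$ for some $i$. If the rows are positively dependent, we choose $S$ so that $z\geq0$, by taking a nonzero nonnegative kernel vector of minimal support. Since $|S|\geq2$, there is $\lambda^\circ\geq0$ with support $S$ such that $b:=C^\top\lambda^\circ\neq0$. We switch off the constraints outside $S$ and set
\begin{equation}\label{hard}
f(x)=\frac12\|x\|^2-b^\top x,\qquad d_j=\delta z_j\quad(j\in S),
\end{equation}
with $\delta>0$ small. Let $C_S$ be the submatrix of the rows in $S$.

Restricted to $S$, the vector $\delta(z-e_i/z_i)$ is at most $d$, and it lies in the range of $C_S$ because it is orthogonal to $z$. Here, $e_i$ is the $i$-th coordinate vector. Hence, there is a feasible point of norm $O(\delta)$. As $\xstar$ is the projection of $b$ on the feasible set, $\|\xstar\|\lesssim\|b\|+\delta$. A KKT multiplier supported on independent rows obeys the same bound. We scale $\lambda^\circ$ once, so that $\|\lambda^\circ\|\leq1$, $\|\lstar\|\leq1$ and $\|\xstar\|\leq1/2$ for all small $\delta$.

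Moreover, $E(0)\geq c_0\delta$. Indeed, if $z$ has a negative entry, then the origin violates a constraint by a multiple of $\delta$. Otherwise, $c\delta b$ is feasible for a small $c$, and $f(c\delta b)\leq f(0)-\frac12c\delta\|b\|^2$. We fix
\begin{equation}\label{delta}
\delta:=2\eps/c_0,\qquad\text{so that}\qquad E(0)\geq2\eps .
\end{equation}

\begin{proposition}\label{prop:drift}
Every tuning has $T\geq\ell/4\geq1$. If the rows of $C$ are dependent, then
\begin{equation}\label{drift}
k+\ki T\geq c_1/\eps,\qquad\text{and hence}\qquad\Lambda T\gtrsim\sqrt{\ell/\eps}.
\end{equation}
\end{proposition}
\begin{proof}
Switch off all constraints and take $f=\frac12\|x\|^2$ and $\|x_0\|=1$. Then $x(t)=e^{-t}x_0$, and the error of the output is at least $e^{-2t}/2$. This proves the first claim.

Next, consider \eqref{hard} with $x_0=0$ and $\lambda_0=\lambda^\circ$. The solution is
\[
x(t)=0,\qquad s_j(t)=\lambda_j^\circ-(k+\ki t)\delta z_j\quad(j\in S),
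\]
as long as $(k+\ki t)\delta<\min_{j\in S}\lambda^\circ_j$. By \eqref{delta}, this inequality fails for every $t>T$, which gives the first bound in \eqref{drift}. Finally, $2(\Lambda T)^2\geq T(k+\ki T)\gtrsim\ell/\eps$.
\end{proof}

\begin{proposition}\label{prop:windup}
If the rows of $C$ are positively dependent, then every tuning satisfies
\begin{equation}
\Lambda T\gtrsim\frac\theta\eps,\qquad\theta:=\min\Big\{1,\,1+\frac{\kp}{\rho}\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
We may assume $\theta>0$. We use two constants, $R\geq2$ and $0<\nu\leq\min\{1,c_1/2\}$. The value of $R$ is determined in Step 3 and does not depend on $\nu$; afterwards, $\nu$ is taken small. Suppose, for a contradiction, that
\begin{equation}\label{absurd}
\Lambda T\leq\nu\theta/\eps .
\end{equation}

\emph{Step 1: the gains are large.} Since $k\leq\Lambda T\leq c_1/(2\eps)$, \eqref{drift} gives $\ki T\geq c_1/(2\eps)$. Dividing by \eqref{absurd}, we get
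\[
W:=\theta\ki/\Lambda\geq c_1/(2\nu)\geq1 .
\]
Moreover, $ak=\ki k/\rho\geq W\Lambda$. As $a,k\leq\Lambda$, it follows that $a\geq1$ and $1\leq k\leq\Lambda\leq\ki$. Thus, \eqref{compare} applies.

\emph{Step 2: the multipliers wind up.} Consider \eqref{hard} with $z\geq0$, and keep only the components in $S$. Fix $j\in S$ and take $\lambda_0=0$ and $x_0=-C_j^\top/(2\|C_j\|)$.

In the variables $(x,s/\Lambda)$, the initial state is $O(1)$, and the right-hand side of \eqref{AW} has norm $\lesssim\Lambda(1+\|x\|+\|s\|/\Lambda)$. By Gronwall's inequality, there is $c_2\leq1$ such that $\|s\|\lesssim\Lambda$ and $\|x-x_0\|\leq1/4$ up to time $t_1:=c_2/\Lambda$. On this interval, $h_j(x)\leq-\gamma$, where $\gamma:=\|C_j\|/4$.

Let $I(t):=a\int_0^tw_j$. Integrating \eqref{AW} gives $s_j\leq-\gamma k+I$ on $[0,t_1]$, so that $\dot I\geq a(\gamma k-I)$. Since $at_1\leq1$,
\begin{equation}\label{wound}
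I(t_1)\geq\gamma k(1-e^{-at_1})\geq\frac{\gamma c_2}{2}\,\frac{ak}{\Lambda}\gtrsim W .
\end{equation}
Let $p:=z^\top s$. We have $z^\top h(x)=-\delta$ for every $x$. Therefore, for $t_1\leq t\leq RT$,
\[
p(t)=a\int_0^tz^\top w-(k+\ki t)\delta\geq c_3W-2R\ki T\delta\geq\Big(c_3-\frac{4R\nu}{c_0}\Big)W,
\]
where the last step uses \eqref{delta} and \eqref{absurd}. For $\nu$ small enough, we obtain $p\geq c_3W/2\geq1$ on $[t_1,RT]$.

\emph{Step 3: the state approaches the wrong point.} On $[t_1,RT]$, let
\[
v(t):=\lambda^\circ+\big(p(t)-z^\top\lambda^\circ\big)z,\qquad U(t):=V_{v(t)}(x(t),s(t)).
\]
Then $v\geq0$, $\nabla f(0)+C_S^\top v=0$ and $z^\top v=z^\top s$. By \eqref{square}, the gradient of $V_v$ in $v$ is $v-s$, which is orthogonal to $\dot v=\dot pz$. Also, $(u-v)^\top d=\delta z^\top w\geq0$. Hence, \eqref{energy} yields $\dot U\leq-D_v$.

Write $u-v=\alpha z+\eta$ with $\eta\perp z$ and $\alpha=z^\top w\geq0$. Since $z$ spans $\ker C_S^\top$, we have $\|\eta\|\lesssim\|C_S^\top(u-v)\|$. If $\alpha>0$, then $u_l=0$ for some $l\in S$. In this case, $\alpha z_l+\eta_l=-v_l\leq0$, so that $\alpha\lesssim\|\eta\|$. Thus, $\|u-v\|\lesssim\|C_S^\top(u-v)\|$ in all cases, and \eqref{compare} gives $\dot U\leq-cU$.

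We have $U(t_1)\lesssim\Lambda^2\leq\eps^{-2}$ and $t_1\leq1$. Consequently, $\|x(t)\|^2\lesssim\eps^{-2}e^{-ct}$ on $[t_1,RT]$, with constants independent of $R$ and $\nu$. Since $T\geq\ell/4$, we can fix $R$ so that $\|x(t)\|\leq\eps^2$ on $[RT/2,RT]$. By \eqref{delta}, the output at time $RT>T$ then has error at least $2\eps-O(\eps^2)>\eps$. This contradicts the definition of $T$.
\end{proof}

\subsection{Upper bounds for PDGD}
For the upper bounds, the tuning is \eqref{tunPD} or \eqref{tunPI}, and the instance is arbitrary. We translate $x$ so that $\xstar=0$. Then $d\geq0$, $\lstart d=0$ and $\nabla f(0)+C^\top\lstar=0$. We write $V:=V_{\lstar}$ and $D:=D_{\lstar}$, so that \eqref{energy} gives $\dot V\leq-D$.

We have $V(0)\lesssim\Lambda^2$, because $s(0)\leq\lambda_0+\Lambda Cx_0$, with equality on the support of $\lstar$. Since $\hat x$ and $\bar u$ are averages, at all times
\begin{equation}\label{apriori}
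\|x\|,\ \|\hat x\|,\ \|\nabla f(x)\|\lesssim1,\qquad\|u\|,\ \|\bar u\|,\ \|\dot x\|\lesssim\Lambda .
\end{equation}

\begin{lemma}\label{lem:avg}
For both tunings and all $t>0$,
\begin{equation}
E(\bar x(t))\lesssim\frac{1+V(t/2)+\Lambda^2e^{-t/4}}{\Lambda^2t}.
\end{equation}
\end{lemma}
\begin{proof}
All integrals are over $[t/2,t]$, and $\Phi\geq t/4$. By \eqref{AW}, $\Lambda^2\Phi\,h(\bar x)=X-Y$, where
\begin{align*}
X&:=\int\phi\,\frac{d}{d\tau}(u-\Lambda Cx),\\
Y&:=\int\phi\,(\dot w+aw)=w(t)-e^{-t/4}w(t/2)+\int(a\phi-\dot\phi)w .
\end{align*}
As $\phi$ is nondecreasing and at most one, integration by parts gives
\[
\|X\|\leq2\sup_{[t/2,t]}\|u-\Lambda Cx\|\lesssim1+V(t/2).
\]
Since $\dot\phi\leq a\phi$, we have $Y\geq-e^{-t/4}w(t/2)$. If $h_j(\bar x)>0$, then $d_j\lesssim1$, and \eqref{rep} gives $w_j\leq r|h_j(\hat x)|\lesssim\Lambda^2$. This proves the bound for $\|[h(\bar x)]_+\|$.

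For the objective, we use $f(\bar x)-f(0)=B(\bar x)-\lstart h(\bar x)$. This quantity is at least $-\|[h(\bar x)]_+\|$. For the upper estimate, $\int D\leq V(t/2)$ implies
\[
B(\bar x)\leq\frac{L}{2\Phi}\int\|x\|^2\leq\frac{LV(t/2)}{2\Lambda^2\Phi},\qquad\lstart Y\leq V(t)+\int D\leq2V(t/2).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:PD}
For every $C$, $N_0\lesssim1/\eps$. In case (b), $N_0\lesssim\sqrt{\ell/\eps}$. In case (a), $N_0\lesssim\ell$.
\end{proposition}
\begin{proof}
We use \eqref{tunPD}. With $\Lambda=1$, Lemma \ref{lem:avg} gives $E(\bar x(t))\lesssim1/t$, which is the first claim.

In case (a), $\|u-\lstar\|\lesssim\|C^\top(u-\lstar)\|$, so that $\dot V\leq-cV$ by \eqref{compare}. With $\Lambda=1$, we get $E(\bar x(t))\lesssim\|\bar x(t)\|\lesssim e^{-ct/4}$. This is the exponential convergence known from \cite{qu19}.

In case (b), compactness gives $\|u\|\lesssim\|C^\top u\|$ for all $u\geq0$. By \eqref{compare}, $V\lesssim D+1$, and hence $V(t)\lesssim\Lambda^2e^{-ct}+1$. Take $\Lambda^2=1/(\eps\ell)$. For a large constant $R$ and all $t\geq R\ell$, Lemma \ref{lem:avg} gives $E(\bar x(t))\lesssim\eps/R$. Therefore, $T\lesssim\ell$.
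\end{proof}

\subsection{Upper bounds for a negative proportional gain}
When the rows are positively dependent, $C^\top u$ does not control $u$. We show that, under \eqref{tunPI}, the uncontrolled part of $u$ is bounded in terms of $\int\|C^\top u\|$. Lemma \ref{lem:energy} only bounds integrals of squares, so we need an estimate of length. The following one is a continuous-time analogue of the bounded variation of products of projections and paracontractions \cite{vla00,gun19}.

\begin{lemma}\label{lem:length}
Let $G_1,\dots,G_P$ be linear maps of a Euclidean space such that $\langle G_i\zeta,\zeta\rangle\leq-\beta\|G_i\zeta\|^2$ for some $\beta>0$ and all $i,\zeta$. There is a constant $M$, depending only on these maps, with the following property. For every $\Lambda>0$, every measurable switching signal $\sigma$ and every locally integrable $F$, the solutions of $\dot\zeta=\Lambda G_{\sigma(t)}\zeta+F$ satisfy
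\begin{equation}\label{length}
\int_0^t\Lambda\|G_\sigma\zeta\|\leq M\Big(\|\zeta(0)\|+\int_0^t\|F\|\Big)\qquad\text{for all }t\geq0 .
\end{equation}
\end{lemma}
\begin{proof}
By rescaling time, we take $\Lambda=1$. By variation of constants and Fubini's theorem, the case $F=0$ implies the general one.

Adding to $\zeta$ arbitrary vectors of $\ker G_i$ in the hypothesis shows that the range of $G_i$ is orthogonal to $\ker G_i$. We may therefore project on the orthogonal complement of $\bigcap_i\ker G_i$, where $\max_i\|G_i\zeta\|\geq\alpha\|\zeta\|$ for some $\alpha>0$. In particular, \eqref{length} is equivalent to the same estimate with $\max_i\|G_i\zeta(0)\|$ in place of $\|\zeta(0)\|$.

We include the zero map in every family and argue by induction on the number of nonzero maps. If there are none, the claim is trivial. Otherwise, let $M'$ be a constant for the second form of the estimate that is valid for all subfamilies omitting a nonzero map. Let $g:=\max_i\|G_i\|$ and $R:=1+g(2M'+1)$.

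Take $F=0$ and $\|\zeta(0)\|=1$. At most $P-1$ of the numbers $\|G_i\zeta(0)\|$ are below $\alpha$. Hence, there is $\gamma\in[\alpha R^{-P},\alpha/R]$ such that none of them lies in $(\gamma,R\gamma)$. We call $i$ \emph{slow} if $\|G_i\zeta(0)\|\leq\gamma$, and \emph{fast} otherwise. At least one index is fast.

Let $Z(t)$ be the length traveled in fast modes up to time $t$. We regard this motion as a forcing term for the slow subfamily. As long as $Z\leq\gamma$, the induction hypothesis bounds the total length by
\[
M'(\gamma+Z)+Z\leq(2M'+1)\gamma .
\]
During this time, every fast index satisfies $\|G_i\zeta\|\geq R\gamma-g(2M'+1)\gamma=\gamma$. If $Z$ never reaches $\gamma$, we are done. Otherwise, since $\frac{d}{dt}\|\zeta\|^2\leq-2\beta\|\dot\zeta\|^2$, we have $\|\zeta\|^2\leq1-2\beta\gamma^2$ when it does.

We then restart the argument, using homogeneity. Each completed stage lasts at least $\alpha R^{-P}/g$ and reduces $\|\zeta\|^2$ at least by the factor $1-2\beta\alpha^2R^{-2P}$. Thus, the stages cover $[0,\infty)$, and their lengths are dominated by a fixed geometric series.
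\end{proof}

\begin{proposition}\label{prop:PI}
Let $C$ be arbitrary and consider \eqref{tunPI} with $\Lambda\geq3$. There is $t_0\lesssim\log\Lambda$ such that, on every instance,
\begin{equation}\label{floor}
V(t)\lesssim\log^2\Lambda\qquad\text{for all }t\geq t_0 .
\end{equation}
Consequently, $N\lesssim\ell\sqrt{\ell/\eps}$.
\end{proposition}
\begin{proof}
Let $\Gamma(t)$ be the diagonal matrix with entry $1$ where $s_j(t)>0$ and $0$ elsewhere. Then $u=\Gamma s$ and $\Gamma w=0$, and $\dot u=\Gamma\dot s$ almost everywhere.

\emph{Step 1: a switched linear system that does not contain $d$.} Let $\zeta=(\xi,y):=(x-\hat x,\,u/\Lambda)$. On the subspace $\{(\xi,y):y=\Gamma y\}$, which contains $\zeta(t)$, we define
\[
G_\Gamma(\xi,y):=(-q,\psi),\qquad q:=C^\top y,\quad\psi:=\Gamma C(\xi-q).
\]
By \eqref{rep}, $\Gamma h(x)=\Gamma C\xi+\Gamma(u-\bar u)/r$. Therefore, \eqref{AW} gives $\dot\zeta=\Lambda G_\Gamma\zeta+F$ almost everywhere, with
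\[
F=\Big(-\nabla f(x)-\dot{\hat x},\ \ \frac\Lambda r\,\Gamma(u-\bar u)-\Gamma C\nabla f(x)\Big).
\]
From \eqref{rep}, \eqref{apriori} and $\Lambda\leq r\leq\Lambda^2$, we obtain $\|F\|\lesssim\Lambda^2/r$. Since $\dot r+r=\Lambda^2$ and $r(0)=\Lambda$,
\begin{equation}\label{forcing}
\int_0^t\|F\|\lesssim\int_0^t\Big(1+\frac{\dot r}{r}\Big)\leq t+\log\Lambda .
\end{equation}

\emph{Step 2: its length.} We use the inner product associated with the positive definite form $\|\xi\|^2+\|y\|^2-2\kappa y^\top C\xi$, where $\kappa:=1/(2+\|C\|^2)$. If $y=\Gamma y$, then
\[
\langle G_\Gamma\zeta,\zeta\rangle=-(1-\kappa)\|q\|^2-\kappa\|\psi\|^2-\kappa\psi^\top Cq\leq-\frac12\|q\|^2-\frac\kappa2\|\psi\|^2 .
\]
The map $G_\Gamma$ sends its subspace into itself. We extend it to $\R^{n+m}$ by composing it with the projection on this subspace that is orthogonal for $\langle\cdot,\cdot\rangle$. The resulting $2^m$ maps depend only on $C$ and satisfy the hypothesis of Lemma \ref{lem:length}. Since $\|\zeta(0)\|\lesssim1$ and $C^\top u=\Lambda q$, \eqref{forcing} gives
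\begin{equation}\label{impulse}
\int_0^t\|C^\top u\|\lesssim t+\log\Lambda .
\end{equation}

\emph{Step 3: the windup.} At a given time, let $z$ be the Euclidean projection of $u$ on the cone $\{z\geq0:\ C^\top z=0,\ z=\Gamma z\}$. Hoffman's bound \cite{hof52} states that the distance to a nonempty polyhedron is at most a constant, depending only on its matrix, times the constraint violation. Hence, $\|u-z\|\leq H\|C^\top u\|$, with $H$ depending only on $C$. By \eqref{rep} and $d\geq0$,
\[
\|z\|^2=z^\top u=z^\top s=z^\top\bar u-r\,z^\top d\leq\|z\|\,\|\bar u\| .
\]
It follows that
\begin{equation}\label{ubound}
\|u\|\leq\|\bar u\|+H\|C^\top u\| .
\end{equation}
As $a=1$, we have $\frac{d}{dt}\|\bar u\|\leq\|u\|-\|\bar u\|\leq H\|C^\top u\|$ almost everywhere. Then \eqref{impulse} gives
\begin{equation}\label{ubar}
\|\bar u(t)\|\lesssim t+\log\Lambda .
\end{equation}

\emph{Step 4: the decay.} By \eqref{compare}, \eqref{ubound} and \eqref{ubar}, $V\lesssim D+(t+\log\Lambda)^2$. Together with $\dot V\leq-D$, this yields
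\[
V(t)\lesssim\Lambda^2e^{-ct}+(t+\log\Lambda)^2 .
\]
We take $t_0:=2c^{-1}\log\Lambda$. Since $V$ is nonincreasing, \eqref{floor} follows.

Finally, take $\Lambda^2=\ell/\eps$, so that $\log\Lambda\leq\ell$. For a large constant $R$ and all $t\geq R\ell$, Lemma \ref{lem:avg} gives $E(\bar x(t))\lesssim\ell^2/(\Lambda^2R\ell)=\eps/R$. Therefore, $T\lesssim\ell$ and $\Lambda T\lesssim\ell\sqrt{\ell/\eps}$.
\end{proof}

This completes the proof of Theorem \ref{theo:main}. The next result shows that a separation holds also for the distance of the state from the solution.

\begin{theorem}[Speed-up without averaging]\label{theo:last}
Let $C$ be arbitrary and consider \eqref{tunPI} with $\Lambda\geq3$. There is $t_2\lesssim\log\Lambda$ such that, on every instance,
\begin{equation}\label{last}
\|x(t)-\xstar\|\lesssim\Lambda^{-3/2}\log\Lambda\qquad\text{for all }t\geq t_2 .
\end{equation}
Hence, if the settling time is defined by $\|x(t)-\xstar\|\leq\eps$, PI attains the cost $O(\ell^{5/3}\eps^{-2/3})$. If the rows of $C$ are positively dependent, every tuning with $\kp\geq0$ has cost $\gtrsim1/\eps$ for the same criterion.
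\end{theorem}
\begin{proof}
The lower bound follows from Proposition \ref{prop:windup}, since $E(x)\lesssim\|x-\xstar\|$ for $\|x-\xstar\|\leq1$. The upper bound follows from \eqref{last}, with $\Lambda$ a large multiple of $(\ell/\eps)^{2/3}$. It remains to prove \eqref{last}. Let $\mu:=\log\Lambda$ and $t\geq t_0$, so that $\|u\|\lesssim\mu$ by \eqref{floor}.

Let $J$ be an index set with $\lstar_J=0$, and let $v$ be the projection of $s$ on
\[
\mathcal U:=\{v\geq0:\ C^\top v=C^\top\lstar,\ v_J=0\}.
\]
For a fixed matrix $A$, the projection of a point on a nonempty set $\{v\geq0:Av=b\}$ is Lipschitz in $b$, with a constant depending only on $A$ \cite{yen95}. Indeed, it is continuous and piecewise affine in $b$, and its slopes are pseudoinverses of column submatrices of $A$. Since $u$ is the projection of $s$ on $\{v\geq0:C^\top v=C^\top u,\ v_J=u_J\}$, there is $H\geq1$, depending only on $C$, such that
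\begin{equation}\label{lip}
\|u-v\|\leq H\big(\|C^\top(u-v)\|+\|u_J\|\big).
\end{equation}

Let $R:=1+H\sqrt m$. By the pigeonhole principle, there is $\delta$ with $\mu\leq\Lambda^2\delta\leq R^m\mu$ such that no $d_j$ lies in $(\delta,R\delta]$. We take $J:=\{j:d_j>\delta\}$. By \eqref{lip},
\[
(u-v)^\top d\geq R\delta\|u_J\|-\sqrt m\,\delta\|u-v\|\geq\delta\|u_J\|-H\sqrt m\,\delta\|C^\top(u-v)\| .
\]
By \eqref{square}, $v$ minimizes $V_v$ over $\mathcal U$. The minimum $U$ is continuously differentiable in $(x,s)$, and its gradient is that of $V_v$ with $v$ frozen. Hence, \eqref{energy}, \eqref{compare} and Young's inequality give
\[
\dot U\leq-D_v-\mu\|u_J\|+O(\mu)\sqrt{D_v/\Lambda}\leq-\frac12D_v-\mu\|u_J\|+O(\mu^2/\Lambda).
\]
On the other hand, $U\lesssim D_v+\|u_J\|^2\lesssim D_v+\mu\|u_J\|$ by \eqref{compare} and \eqref{lip}. Thus, $\dot U\leq-cU+O(\mu^2/\Lambda)$, with $U(t_0)\leq V(t_0)\lesssim\mu^2$. For $t\geq t_0+c^{-1}\log\Lambda$, we conclude that $\Lambda^2\|x\|^2\leq2U\lesssim\mu^2/\Lambda$.
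\end{proof}

\begin{remark}
In case (c), Proposition \ref{prop:windup} shows that a tuning with $-\rho<\kp<0$ improves on the best PDGD at most by a constant times $\rho/(\rho+\kp)$. A large speed-up therefore requires $\kp$ to cancel almost all of $\rho$, as in \eqref{tunPI}. Our upper bounds for \eqref{tunPI} rely on the initialization \eqref{init}. We do not claim them for $\lambda(0)=0$.
\end{remark}

\begin{remark}
Theorem \ref{theo:main} concerns the order in $\eps$ for fixed $C$ and $L$. The constant from Lemma \ref{lem:length} may grow very fast with $m$, and constant-factor savings remain possible in cases (a) and (b). The matrices of the two simulations in \cite{cer24} belong to these two cases, so the savings reported there are not instances of the speed-up proved here.
\end{remark}

\subsection{Example with a two-sided constraint}
A scalar problem illustrates the mechanism. For small $\delta>0$, consider
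\begin{equation}
\min_{x\in\R}\ \frac12x^2-\frac12x\quad\text{s.t.}\quad x\leq\delta,\quad-x\leq\delta,
\end{equation}
with $x_0=-1/2$ and $\lambda_0=0$. The solution is $\xstar=\delta$. With $p:=s_1+s_2$ and $q:=u_1-u_2$, \eqref{AW} gives
\begin{equation}
\dot p=-2\ki\delta+a\,[\,|q|-p\,]_+ .
\end{equation}
While $p>|q|$, both constraints are active and $\dot q=2\ki x+2k\dot x$. The controller then regulates $x$ to the midpoint $0$ instead of $\delta$, and $p$ decreases at the constant speed $2\ki\delta$.

Under the PDGD tuning \eqref{tunPD} with large $\Lambda$, the computation \eqref{wound} shows that the initial transient raises $p$ to order $\Lambda$. Unwinding takes time $\gtrsim1/(\Lambda\delta)$, which corresponds to a cost $\gtrsim1/\delta$ for every such $\Lambda$. Under the PI tuning \eqref{tunPI}, \eqref{rep}, \eqref{ubar} and \eqref{floor} give $p\lesssim\log\Lambda$ at all times. Hence, no interval with both constraints active lasts longer than $O(\log\Lambda/(\Lambda^2\delta))$. For $\Lambda=\delta^{-1/2}$, such an interval costs $O(\delta^{-1/2}\log(1/\delta))$.

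\section{Conclusion}\label{sec:CON}
For every fixed constraint matrix, we have determined within one logarithmic factor the optimal worst-case cost of the PI dynamics of \cite{cer24}, with constant gains satisfying $\kp\geq-\rho$ and an averaged output. The proportional term improves the order of the best-tuned PDGD exactly when the constraint normals are positively dependent. In that case, the gain must be negative, and the order drops from $1/\eps$ to $1/\sqrt\eps$ up to logarithms.

Two gaps remain in this case. The bounds on $N$ differ by a factor $\log(1/\eps)$. For the state without averaging, we only know that the optimal exponent of $1/\eps$ lies between $1/2$ and $2/3$. It is also open whether the constant in Proposition \ref{prop:PI} can be made polynomial in $m$ and in the Hoffman constants of $C$.

\end{document}
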